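\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Sn}{\mathscr{S}_n}
\newcommand{\Mn}{\mathscr{M}_n}
\newcommand{\Bn}{\mathscr{B}_n}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}

\title{The McMillan Degree Needed for Continuous Factorization of Discrete-Time Rational Spectral Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baggio and Ferrante parametrized the minimal spectral factors of an arbitrary discrete-time rational spectral density. We determine how much minimality must be given up if the factor is to depend continuously on the density, from $L^1$ to $L^2$. A real $m\times m$ density of McMillan degree at most $2n$ has a factor of degree at most $n$. We prove that, over all such densities without poles on the unit circle, the least worst-case degree of a continuous choice of factor is exactly $mn$, when acausal factors and additional noise inputs are admitted. If the normal rank is confined to a set containing $k$ values smaller than $m$, the answer is $(k+1)n$. The value $mn$ persists for uniformly continuous choices on a bounded set of coercive moving-average densities. We also determine the effect of requiring causality and, for densities of rank one, the exact trade-off between the degree and the number of inputs.
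\end{abstract}

\section{Introduction and problem definition}

A rational spectral density $\Phi(z)$ of McMillan degree $2n$ can be written as $W(z)W^*(z)$ with $W(z)$ of degree $n$, and no smaller degree is possible \cite{Youla,BF-2016}. These minimal spectral factors are the least complex linear models of a stationary process with density $\Phi(z)$ \cite{LP-15}. In \cite{BF-param}, Baggio and Ferrante described all those of full column rank: they are the products of the outer factor with the left all-pass divisors of the conjugate phase function. Their theorem makes no assumption on $\Phi(z)$. In particular it covers rank-deficient densities, which arise in the modeling of low-rank time series \cite{CLP,CL}.

The theorem deals with one density at a time. When $\Phi(z)$ is estimated from data, or varies with an operating point, one would also like nearby densities to receive nearby models. We ask whether a minimal factor can be selected in this way and, if not, how many additional states are needed. Densities are compared in $L^1$ and factors in $L^2$, so we exclude poles on the unit circle. The squared distance between two factors is then the mean-square difference of their outputs under the same white noise. The pointwise square root $\Phi^{1/2}$ is continuous in this sense, but it is in general not rational.

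The continuity results known to us concern the outer factor and the corresponding Riccati solution. For densities of full normal rank, the outer factor is continuous under a condition on log-determinants \cite{Barclay}. In singular linear-quadratic problems, the optimal cost is continuous along monotone families \cite{Trentelman}, but it is known to jump in general \cite{SS-96}. This leaves open whether some other factor behaves better. The closest results about arbitrary selections come from real algebra. Delzell showed that nonnegative ternary quartics cannot be written continuously as sums of squares of quadratic forms \cite{Delzell-82}, and that continuous solutions of Hilbert's 17th problem exist once denominators are allowed \cite{Delzell-84}. In our problem the denominators are additional poles, and we count them exactly.

Consider the $m\times m$ densities of degree at most $2n$, without poles on the unit circle, whose normal rank lies in a given set. Let $k$ be the number of elements of this set that are smaller than $m$. Theorem~\ref{thm:main} states that every continuous choice of rational factors has worst-case degree at least $(k+1)n$. It also states that this value is attained, by acausal factors with $(k+1)m$ inputs. Thus each admissible deficient rank costs $n$ states, and with no restriction on the rank the answer is $mn$. The lower bound holds for any number of inputs, and even if factors that differ by a constant orthogonal matrix are identified. For $k\ge1$, no continuous selection from the family of \cite{BF-param} is therefore possible.

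As in \cite{Delzell-82}, the obstruction is located at points that have several representations. The new element in the lower bound is that the poles forced at one rank survive when the rank is raised, so that the costs add up. The upper bound combines an explicit formula for densities of a fixed rank with a topological extension theorem. To our knowledge, no sharp degree bound for continuous spectral factorization was available before.

{\noindent\bfseries Paper structure.} Section II contains the definitions and three lemmas. Section III proves the main theorem and a consequence for coercive densities. Section IV treats causal factors and, in rank one, a prescribed number of inputs. Section V gives a closed-form optimal choice for $m=2$ and a numerical illustration. Section VI lists what remains open.

{\noindent\bfseries Notation.} The unit circle is $\T$, the open unit disk is $\D$, and $\E:=\{|z|>1\}\cup\{\infty\}$. Rational matrices have real coefficients. We let $G^*(z):=G^\top(1/z)$ and $G^{-*}:=(G^*)^{-1}$, and we usually drop the argument $z$. The normal rank of $G$ is $\rk(G)$, and $M^+$ is the Moore--Penrose inverse of a matrix $M$. The degree $\delta(G;\alpha)$ of $G$ at $\alpha\in\overline\C:=\C\cup\{\infty\}$ is the largest order of $\alpha$ as a pole of a minor of $G$. We set $\delta(G;\Omega):=\sum_{\alpha\in\Omega}\delta(G;\alpha)$, so that $\delta_M(G):=\delta(G;\overline\C)$ is the McMillan degree. A rational matrix is \emph{causal} if all its poles lie in $\D$, and \emph{anticausal} if they all lie in $\E$.

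We denote by $\|G\|_2^2$ the mean of $\tr(GG^*)$ over $\T$, and by $\|\Phi\|_1$ the mean of the trace norm of $\Phi$. Hence $\|G\|_2^2=\|GG^*\|_1$. Finally, $\ac(G)$ is the $L^2$ norm of the part of the Fourier series of $G$ that contains the positive powers of $z$. It is the $L^2$ distance from $G$ to the causal functions.

\section{Background definitions and results}

Throughout the paper, $m,n\ge1$, the set $R\subseteq\{1,\dots,m\}$ is nonempty, and $k:=|R\setminus\{m\}|$.

\begin{Definition}
A \emph{spectral density} is a square rational matrix $\Phi=\Phi^*$ that has no poles on $\T$ and is positive semi-definite there. It is \emph{coercive} if it is positive definite on $\T$. We denote by $\Sn$ the set of nonzero $m\times m$ densities with $\delta_M(\Phi)\le2n$, and by $\Sn(R)$ the subset where $\rk(\Phi)\in R$. A \emph{spectral factor of $\Phi$ with $p$ inputs} is a rational $m\times p$ matrix $W$ such that $WW^*=\Phi$.
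\end{Definition}

The factors in \cite{BF-param} have $p=\rk(\Phi)$. We pad them with zero columns when densities of different ranks are compared.

\begin{Definition}
A \emph{factorization with $p$ inputs} on a set of densities is a map $F$ that assigns to each $\Phi$ in the set a spectral factor $F(\Phi)$ with $p$ inputs. Its \emph{degree} is $\sup_\Phi\delta_M(F(\Phi))$. It is \emph{causal} if every $F(\Phi)$ is causal, and \emph{continuous} if it is continuous from $\|\cdot\|_1$ to $\|\cdot\|_2$. It is \emph{essentially continuous} if, whenever $\Phi_j\to\Phi$ in the set, there are constant orthogonal matrices $O_j$ with $\|F(\Phi_j)O_j-F(\Phi)\|_2\to0$.
\end{Definition}

A continuous factorization always extends continuously to the zero density, by $F(0):=0$.

We use the following standard facts \cite{Kailath,BGKR}. The function $\delta(\cdot\,;\Omega)$ is subadditive under sums and products, and it does not increase when passing to a submatrix. Moreover, $\delta(G^*;\alpha)=\delta(G;1/\alpha)$ and $\delta_M(G^{-1})=\delta_M(G)$. If $\Omega\subset\C$ is a disk with no pole of $G$ on its boundary, then $\delta(G;\Omega)$ is the rank of the block Hankel matrix $[\oint_{\partial\Omega}z^{i+l}G(z)\,dz]_{i,l\ge0}$.

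\begin{Lemma}\label{lem:limit}
Let $G_j$ be rational matrices of the same size, with $\delta_M(G_j)$ and $\|G_j\|_2$ bounded.
\begin{enumerate}[(i)]
\item A subsequence converges, locally uniformly outside a finite subset of $\C$, to a rational matrix $G$ without poles on $\T$. Along this subsequence,
\begin{equation}\label{eq:lsc}
\delta(G;\Omega)\le\liminf_j\delta(G_j;\Omega)\quad\text{for every open }\Omega\subseteq\overline\C .
\end{equation}
\item If $G_j\to G$ in $L^2$, then $G$ is rational and \eqref{eq:lsc} holds for the whole sequence.
\item If $G_jG_j^*\to\Phi$ in $L^1$, then every subsequence that converges almost everywhere on $\T$ converges in $L^2$, and its limit $G$ satisfies $GG^*=\Phi$. By (i), such a subsequence exists.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\delta_M(G_j)\le N$. Write $G_j=P_j/q_j$, where the matrix polynomial $P_j$ and the scalar polynomial $q_j$ have degree at most $N$ and $\max_\T|q_j|=1$. Then $\|P_j\|_2\le\|G_j\|_2$, so $P_j\to P$ and $q_j\to q\ne0$ along a subsequence. The convergence to $G:=P/q$ is locally uniform off the zeros of $q$. By Fatou's lemma $G\in L^2$, so $G$ has no poles on $\T$.

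Surround the poles of $G$ in $\Omega$ by disjoint disks contained in $\Omega$ whose boundaries avoid the zeros of $q$, using the variable $1/z$ at infinity. The corresponding Hankel matrices of $G_j$ converge entrywise to those of $G$. Rank is lower semicontinuous, and \eqref{eq:lsc} follows.

For (ii), apply (i) to a subsequence that realizes the lower limit. In (iii), we have $GG^*=\Phi$ almost everywhere, and $\|G_j\|_2^2\to\|\Phi\|_1=\|G\|_2^2$. Convergence almost everywhere and convergence of the norms together imply convergence in $L^2$.
\end{proof}

By \cite[Theorem 2]{BF-2016}, every nonzero density $\Phi$ has a causal factor $W_-$ with $\rk(\Phi)$ inputs and with a left inverse analytic in $\E$. This \emph{outer factor} is unique up to a constant orthogonal matrix on the right, and $\delta_M(W_-)=\frac12\delta_M(\Phi)$. When $\Phi$ has full normal rank, we make it unique by requiring $W_-(\infty)$ to be symmetric and positive definite. Exchanging $z$ and $1/z$ gives the \emph{conjugate outer factor} $\overline W_+$, which is analytic with its inverse in $\D$.

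The next lemma is essentially the rational case of \cite{Barclay}. Here and below, we use the fact that a sequence converges to a point if each of its subsequences has a further subsequence converging to that point.

\begin{Lemma}\label{lem:outer}
The maps $\Phi\mapsto W_-$ and $\Phi\mapsto\overline W_+$ are continuous on any set of densities of fixed size, full normal rank and bounded degree.
\end{Lemma}

\begin{proof}
Let $\Phi_j\to\Phi$. By Lemma~\ref{lem:limit}, we may assume that the outer factors $W_j$ of $\Phi_j$ converge in $L^2$ to a causal factor $W$ of $\Phi$. They then converge locally uniformly in $\E$. Since $\det W_j$ has no zeros in $\E$ and $\det W\not\equiv0$, Hurwitz's theorem shows that $\det W$ has no zeros in $\E$. In particular $W(\infty)$ is symmetric and positive definite, so $W=W_-$. The same proof applies to $\overline W_+$.
\end{proof}

For a given $p$, let $\Bn$ be the set of anticausal rational $p\times m$ matrices $K$ with $\delta_M(K)\le n$ and $KK^*\le I$ on $\T$. We give it the topology of locally uniform convergence in $\D$.

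\begin{Lemma}\label{lem:ext}
Every continuous map from a closed subset of a metric space into $\Bn$ extends to a continuous map from the whole space into $\Bn$.
\end{Lemma}

\begin{proof}
The space $\Bn$ is compact, by Montel's theorem and Lemma~\ref{lem:limit}(i). Its elements are determined by their first $2n+1$ Taylor coefficients, because a nonzero scalar function of degree at most $2n$ cannot vanish to order $2n+1$. These coefficients therefore define a homeomorphism of $\Bn$ onto a compact subset of a Euclidean space.

The elements of $\Bn$ are the functions $D+zC(I_n-zA)^{-1}B$ for which, at every $|z|\le1$, the inverse exists and the value is a contraction. By the Tarski--Seidenberg theorem the above compact set is semialgebraic, and so it is homeomorphic to a compact polyhedron \cite[Theorem 9.2.1]{BCR}. It is contractible, through $K\mapsto tK$. A contractible compact polyhedron is an absolute retract, and absolute retracts have the stated extension property \cite{Borsuk}.
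\end{proof}

\section{Main result}

The lower bound involves only a simple class of moving-average densities. Let $\Mn$ be the set of $m\times m$ densities $\Phi=GG^*$ such that the first row of $G$ is a polynomial in $z^{-1}$ of degree at most $n$, the other rows are constant, and $z^{-n}$ has a positive coefficient in $\Phi_{11}$. This is a finite-dimensional convex cone. Since $\delta_M(G)\le n\le\delta(\Phi;0)$, its elements have degree exactly $2n$. We set $\Mn(R):=\Mn\cap\Sn(R)$.

\begin{Theorem}\label{thm:main}
Let $k$ be the number of elements of $R$ that are smaller than $m$.
\begin{enumerate}
\item Every essentially continuous factorization on $\Mn(R)$, with any number of inputs, has degree at least $(k+1)n$.
\item For every $\eta>0$ there is a continuous factorization $F$ on $\Sn(R)$, with $(k+1)m$ inputs and degree $(k+1)n$, such that $\ac(F(\Phi))<\eta$ for all $\Phi$.
\end{enumerate}
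In particular, the least degree of a continuous factorization on $\Sn$, over all numbers of inputs, is $mn$.
\end{Theorem}

\begin{proof}
The proof has three parts.
\begin{enumerate}[I.]
\item We prove the lower bound by forcing $n$ new poles at each deficient rank.
\item For a fixed rank we construct a continuous factor. It can be reached from any causal factor of degree at most $n$ through a multiplier in $\Bn$.
\item We extend these multipliers to densities of higher rank, and obtain the upper bound by induction on $k$.
\end{enumerate}

\emph{Part I.} Let $F$ be an essentially continuous factorization on $\Mn(R)$. We may assume that its degree is finite. Every factor $W$ of a density $\Phi\in\Mn$ satisfies
\begin{equation}\label{eq:base}
\delta(W;0)+\delta(W;\infty)\ge\delta(\Phi;0)\ge n .
\end{equation}
It is therefore enough to find a $\Phi$ for which $F(\Phi)$ has $kn$ distinct poles in $\C\setminus\{0\}$. By Lemma~\ref{lem:limit}(ii), poles \emph{persist}: if $F(\Phi)$ has a pole in an open set $\Omega$, then so has $F(\Psi)$ for all $\Psi\in\Mn(R)$ close enough to $\Phi$.

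Let $r_1<\dots<r_k$ be the elements of $R\setminus\{m\}$, and let $r_0:=0$. For $1\le i\le k$ and $1\le l\le n$, choose distinct numbers $a_{il}\in(0,1)$. Choose also pairwise disjoint open sets $\Omega_{il}\subset\C\setminus\{0\}$ such that $\Omega_{il}$ contains $-a_{il}$ and $-1/a_{il}$. Define
\[
\mathscr G_i:=\Big\{\prod_{l=1}^nf_l\ :\ f_l\in\{1+a_{il}z^{-1},\ a_{il}+z^{-1}\}\Big\}.
\]
All $g\in\mathscr G_i$ have the same product $gg^*$, in which $z^{-n}$ has a positive coefficient.

We construct, by induction on $i$, matrices of size $m\times r_i$ of the form
\[
G_i=\begin{bmatrix}h_i\\ D_i\\ 0\end{bmatrix},
\]
where $h_i$ is a row of polynomials in $z^{-1}$ of degree at most $n$, and $D_i$ is constant and nonsingular. For $i\ge1$ we require that $G_iG_i^*\in\Mn(R)$ and that $F(G_iG_i^*)$ have a pole in every $\Omega_{i'l}$ with $i'\le i$. The matrix $G_0$ has no columns.

Suppose that $G_{i-1}$ is given, and let $r:=r_i$ and $c:=r_i-r_{i-1}-1$. For $s>0$, $g\in\mathscr G_i$ and $t\ge0$, consider the $m\times r$ matrix
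\[
G(s,g,t):=\begin{bmatrix}
h_{i-1}&0&sg\\ D_{i-1}&0&0\\ 0&sI_c&0\\ 0&0&t\\ 0&0&0
\end{bmatrix}.
\]
The entry $t$ lies in row $r+1\le m$. The first $r$ rows form a square matrix $H$ that does not depend on $t$. Its determinant $\pm s^{c+1}g\det D_{i-1}$ has no zeros on $\T$. Hence $G(s,g,t)G(s,g,t)^*$ has normal rank $r$ and belongs to $\Mn(R)$. On $\T$, any factor $W$ of this density has the same column space as $G(s,g,t)$. Consequently,
\begin{equation}\label{eq:WU}
W=G(s,g,t)\,U,\qquad U:=H^{-1}[\,I_r\ \ 0\,]\,W,\qquad UU^*=I_r .
\end{equation}
We now choose $s$, $g$ and $t$, in this order.

1) The density $\Phi_s:=G(s,g,0)G(s,g,0)^*$ does not depend on $g$, and it tends to $G_{i-1}G_{i-1}^*$ as $s\to0$. By persistence, we can fix $s$ so small that $W:=F(\Phi_s)$ has a pole in every $\Omega_{i'l}$ with $i'<i$. For $i=1$, any $s>0$ will do.

2) Write this $W$ as in \eqref{eq:WU} with $t=0$, and let $u$ be the last row of $U$. Replacing $g$ by $g'\in\mathscr G_i$ multiplies $u$ by $g/g'$. Start from $g=\prod_l(1+a_{il}z^{-1})$, and consider $a=a_{il}$. If $u$ has no pole at either $-a$ or $-1/a$, then $uu^*=1$ gives
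\[
u(-1/a)\,u(-a)^\top=1,
\]
so that $u(-1/a)\ne0$. In this case we replace the factor $1+az^{-1}$ of $g$ by $a+z^{-1}$. This multiplies $u$ by $(z+a)/(az+1)$, which creates a pole at $-1/a$ and does not affect the points belonging to other values of $l$. After doing this for every $l$, we have a $g$ for which $u$ has a pole in each of $\Omega_{i1},\dots,\Omega_{in}$.

3) With this $g$, let $t_j\downarrow0$ and $\Psi_j:=G(s,g,t_j)G(s,g,t_j)^*$. Then $\Psi_j\to\Phi_s$, so $W_j:=F(\Psi_j)O_j\to W$ for suitable orthogonal matrices $O_j$. Let $U_j$ correspond to $W_j$ in \eqref{eq:WU}. The matrices $U_j$ have bounded degree and converge to $U$ in $L^2$, because $H^{-1}$ is fixed and bounded on $\T$. By Lemma~\ref{lem:limit}(ii), for large $j$ the last row $u_j$ of $U_j$ has a pole in each of $\Omega_{i1},\dots,\Omega_{in}$. Row $r+1$ of $W_j$ is $t_ju_j$, so these are also poles of $F(\Psi_j)$. The poles found in step 1) persist. We may therefore take $G_i:=G(s,g,t_j)$ for any large $j$.

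At the end, $F(G_kG_k^*)$ has a pole in each of the $kn$ sets $\Omega_{il}$. Together with \eqref{eq:base}, this proves the first statement.

\medskip
\emph{Part II.} Let $\Phi\in\Sn$. For $z\in\T$, let $\Pi(z)$ be the orthogonal projector onto $\ker\Phi(z)$. The functions $t(\Phi+tI)^{-1}$ have degree at most $2n$ and converge boundedly to $\Pi$ as $t\downarrow0$. By Lemma~\ref{lem:limit}(ii), $\Pi$ agrees almost everywhere with a rational matrix of degree at most $2n$, which we also call $\Pi$. For $\varepsilon>0$, the density $S:=\Phi+\varepsilon^2\Pi$ has full normal rank and degree at most $4n$. Let $V$ be its outer factor, and define
\begin{equation}\label{eq:SigmaK}
\Sigma:=\Phi V^{-*},\qquad K:=W^*V^{-*},
\end{equation}
where $W$ is any causal factor of $\Phi$ with $p$ inputs and $\delta_M(W)\le n$. Clearly $WK=\Sigma$. We establish three properties.

1) \emph{$\Sigma$ is a spectral factor of $\Phi$, and $\ac(\Sigma)\le\varepsilon\sqrt m$.} Almost everywhere on $\T$ we have $V^{-*}V^{-1}=S^{-1}=\Phi^++\varepsilon^{-2}\Pi$. Hence $\Sigma\Sigma^*=\Phi S^{-1}\Phi=\Phi$. Moreover $V-\Sigma=\varepsilon^2\Pi V^{-*}$, so that $(V-\Sigma)(V-\Sigma)^*=\varepsilon^2\Pi$. Since $V$ is causal, the bound follows.

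2) \emph{$K$ belongs to $\Bn$.} Since $\Pi W=0$, we have $KK^*=W^*\Phi^+W\le I$. Both $W^*$ and $V^{-*}$ are analytic in $\D$, so $K$ is anticausal. To bound its degree, note that $K=W^*S^{-1}V=W^*\Phi^+V$. Thus $K$ is the limit almost everywhere, as $t\downarrow0$, of
\[
K_t:=W^*(\Phi+tI)^{-1}V .
\]
The convergence also holds in $L^2$, because $K_tK_t^*=W^*\Phi(\Phi+tI)^{-2}W\le I$. Now $W^*(\Phi+tI)^{-1}$ is the lower left block of
\[
M_t:=\begin{bmatrix}tI&W\\ W^*&-I\end{bmatrix}^{-1}.
\]
We have $\delta_M(M_t)\le2n$ and $M_t=M_t^*$, and therefore $\delta(M_t;\E)\le n$. As $V$ is analytic in $\E$, it follows that $\delta(K_t;\E)\le n$. Lemma~\ref{lem:limit}(ii) gives $\delta_M(K)=\delta(K;\E)\le n$.

3) \emph{If $\rk(\Phi)$ is kept fixed, then $\Sigma$ depends continuously on $(\Phi,\varepsilon)$, and $K$ on $(\Phi,\varepsilon,W)$, in $L^2$.} Let $(\Phi_j,\varepsilon_j)\to(\Phi,\varepsilon)$, where all the densities have the same normal rank. We may assume that $\Phi_j\to\Phi$ almost everywhere. At almost every point all these matrices have the same rank, so $\Pi_j\to\Pi$ almost everywhere, and $S_j\to S$ in $L^1$. By Lemma~\ref{lem:outer}, $V_j\to V$ in $L^2$, and hence almost everywhere along a subsequence. Then $\Sigma_j\to\Sigma$ almost everywhere, and in $L^2$ by Lemma~\ref{lem:limit}(iii). If also $W_j\to W$ in $L^2$, then $K_j\to K$ almost everywhere along a further subsequence, and in $L^2$ by bounded convergence.

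\medskip
\emph{Part III.} Adding $m$ to $R$ does not change $k$, so we assume that $m\in R$. We prove the following statement by induction on $k$. For every continuous function $\eta:\Sn(R)\to(0,\infty)$, there is a continuous factorization $F$ on $\Sn(R)$ with $(k+1)m$ inputs such that:
\begin{enumerate}[(a)]
\item $\ac(F(\Phi))<\eta(\Phi)$ for every $\Phi$;
\item if $\rk(\Phi)=m$, then $F(\Phi)=W_-Q$, where $Q$ is anticausal and $\delta_M(Q)\le kn$.
\end{enumerate}
Apply (b) to $\Phi+tI$ and let $t\downarrow0$. By Lemma~\ref{lem:limit}(ii), such an $F$ satisfies
\begin{equation}\label{eq:split}
\delta(F(\Phi);\D)\le n,\qquad\delta(F(\Phi);\E)\le kn\qquad\text{for every }\Phi\in\Sn(R).
\end{equation}
In view of Part I, the second statement of the theorem follows.

For $k=0$ we take $F(\Phi):=W_-$, which is continuous by Lemma~\ref{lem:outer}. Let $k\ge1$ and $X:=\Sn(R)$. Let $Z\subset X$ be the set of densities of rank $\min R$, and let $X':=X\setminus Z$. The normal rank cannot increase in an $L^1$ limit, so $Z$ is closed in $X$. Let $\rho(\Phi)$ be the distance from $\Phi$ to $Z$. The induction hypothesis provides a continuous factorization $F'$ on $X'$, with $p:=km$ inputs, that satisfies (b) and \eqref{eq:split} with $k-1$ in place of $k$, and
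\begin{equation}\label{eq:gauge}
\ac(F'(\Phi))<\min\{\eta(\Phi)/4,\ \rho(\Phi)\}.
\end{equation}
For $\Phi\in Z$ we use \eqref{eq:SigmaK} with $\varepsilon:=\eta(\Phi)/(8\sqrt m)$, and write $\Sigma(\Phi)$ and $K(\Phi,W)$. We proceed in four steps.

1) \emph{Extension of the multiplier.} Let $Y_0$ be the set of pairs $(\Phi,W)$ where $\Phi\in Z$ and $W$ is a causal factor of $\Phi$ with $p$ inputs and degree at most $n$. Let
\[
Y:=Y_0\cup\{(\Phi,F'(\Phi)):\Phi\in X'\},
\]
with the metric of $L^1\times L^2$. Then $Y_0$ is closed in $Y$, and $K:Y_0\to\Bn$ is continuous by Part II. By Lemma~\ref{lem:ext}, it extends to a continuous map $K:Y\to\Bn$. For $\Phi\in X'$ define
\[
U_\Phi(z):=K(\Phi,F'(\Phi))\Big(\frac{z}{1+\rho(\Phi)}\Big).
\]
Then $U_\Phi\in\Bn$. Since $\rho>0$ on $X'$, the map $\Phi\mapsto U_\Phi$ is continuous on $X'$ for the supremum norm on $\T$.

2) \emph{Matching at $Z$.} We claim that the map
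\[
\Gamma(\Phi):=\begin{cases}F'(\Phi)U_\Phi,&\Phi\in X',\\ \Sigma(\Phi),&\Phi\in Z,\end{cases}
\]
is continuous from $X$ to $L^2$. Its restrictions to $Z$ and to the open set $X'$ are continuous. It remains to consider $\Phi_j\in X'$ with $\Phi_j\to\Phi\in Z$.

By Lemma~\ref{lem:limit}(iii), we may assume that $F'(\Phi_j)$ converges in $L^2$ to a factor $W$ of $\Phi$. This factor is causal by \eqref{eq:gauge}. By \eqref{eq:split} and \eqref{eq:lsc}, $\delta_M(W)=\delta(W;\D)\le n$. Thus $(\Phi,W)\in Y_0$, and $U_{\Phi_j}\to K(\Phi,W)$ locally uniformly in $\D$. These functions are contractions, so they also converge weakly in $L^2$. Therefore
\[
\Gamma(\Phi_j)=(F'(\Phi_j)-W)U_{\Phi_j}+WU_{\Phi_j}
\]
converges weakly to $WK(\Phi,W)=\Sigma(\Phi)$. Moreover,
\[
\|\Gamma(\Phi_j)\|_2^2\le\|\Phi_j\|_1\to\|\Phi\|_1=\|\Sigma(\Phi)\|_2^2 ,
\]
so the convergence is strong. The limit does not depend on $W$, and the claim follows.

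3) \emph{Completion to a spectral factor.} The function $\lambda(\Phi):=(\|\Phi\|_1-\|\Gamma(\Phi)\|_2^2)^{1/2}$ is continuous on $X$ and vanishes on $Z$. The set
\[
\mathscr O:=\{\Phi\in X:\ \ac(\Gamma(\Phi))<\eta(\Phi)/4,\ \ \lambda(\Phi)<\eta(\Phi)/4\}
\]
is open and contains $Z$. Since $X$ is a metric space, there is a continuous $\chi:X\to[0,1]$ that equals $1$ exactly on $Z$ and vanishes outside $\mathscr O$. For $\Phi\in X'$, write $\chi=\chi(\Phi)$ and $U=U_\Phi$, and let $L$ be the conjugate outer factor of the coercive density $I_p-\chi^2UU^*$. Define
\[
F(\Phi):=\begin{cases}F'(\Phi)\,[\,\chi U\ \ L\,],&\Phi\in X',\\ [\,\Sigma(\Phi)\ \ 0\,],&\Phi\in Z .\end{cases}
\]
Since $\chi^2UU^*+LL^*=I$, this is a factorization with $m+p=(k+1)m$ inputs.

The first block of $F$ is $\chi\Gamma$, which is continuous on $X$. The second block is continuous on $X'$, because $L$ is a contraction and is continuous in $L^2$ by Lemma~\ref{lem:outer}. Its squared norm is $\|\Phi\|_1-\chi^2\|\Gamma(\Phi)\|_2^2$, which is continuous on $X$ and vanishes on $Z$. Hence $F$ is continuous on $X$.

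4) \emph{Verification of (a) and (b).} For $\Phi\in X'$, the identity $L=(I-\chi^2UU^*)L^{-*}$ gives
\[
[\,\chi U\ \ L\,]=[\,U\ \ I\,]\begin{bmatrix}\chi I&-\chi^2U^*L^{-*}\\ 0&L^{-*}\end{bmatrix}.
\]
The last matrix is analytic in $\E$. So the anticausal matrix $[\,\chi U\ \ L\,]$ has degree at most $\delta_M(U)\le n$, and (b) follows from the same property of $F'$.

Property (a) holds on $Z$ by Part II. It holds outside $\mathscr O$, where $F=[\,0\ \ F'\,]$. Let $\Phi\in\mathscr O\cap X'$ and $\Xi:=I-UU^*\ge0$. From $LL^*=(1-\chi^2)I+\chi^2\Xi$ we see that $(1-\chi^2)^{1/2}L^{-*}$ and $\chi\,\Xi^{1/2}L^{-*}$ are contractions on $\T$, and that
\[
F'(\Phi)L=(1-\chi^2)F'(\Phi)L^{-*}+\chi^2F'(\Phi)\,\Xi L^{-*}.
\]
The first term is $F'(\Phi)$ times a causal contraction, so its distance from the causal functions is at most $\ac(F'(\Phi))$. The norm of the second term is at most $\|F'(\Phi)\Xi^{1/2}\|_2=\lambda(\Phi)$. Hence
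\[
\ac(F(\Phi))\le\ac(\Gamma(\Phi))+\ac(F'(\Phi))+\lambda(\Phi)<\eta(\Phi).
\]
This completes the induction.
\end{proof}

On coercive densities of bounded degree, the outer factor is both minimal and continuous. The full cost reappears there as soon as a uniform error estimate is required.

\begin{Corollary}\label{cor:coercive}
Let $\mathscr C$ be the set of coercive $\Phi\in\Mn$ with $\|\Phi\|_1<1$. The least degree of a uniformly continuous factorization on $\mathscr C$, over all numbers of inputs, is $mn$.
\end{Corollary}

\begin{proof}
The set $\mathscr C$ is dense in $\{\Phi\in\Mn:\|\Phi\|_1<1\}$, as one sees by adding $tI$. A uniformly continuous factorization of finite degree extends continuously to the latter set, with the same degree by Lemma~\ref{lem:limit}(ii). Part I, with $R=\{1,\dots,m\}$, can be carried out inside that set, because $s$ and $t$ may be taken arbitrarily small at every stage. So the degree is at least $mn$. Conversely, the closure of $\mathscr C$ is a compact subset of $\Sn\cup\{0\}$, and the factorization of Theorem~\ref{thm:main} is uniformly continuous on it.
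\end{proof}

\section{Causality and number of inputs}

\subsection{Causal factors}

The factors in Theorem~\ref{thm:main} can be taken arbitrarily close to causal. When a deficient rank is allowed, they cannot all be causal on $\Sn(R)$. Causality becomes possible, at no further cost, if the degree of the density is not allowed to drop.

\begin{Theorem}\label{thm:causal}
Assume that $k\ge1$.
\begin{enumerate}
\item No causal factorization on $\Sn(R)$, of finite or infinite degree, is essentially continuous.
\item On $\{\Phi\in\Sn(R):\delta_M(\Phi)=2n\}$, the least degree of a causal continuous factorization, over all numbers of inputs, is $(k+1)n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
1) Suppose that $F$ is causal and essentially continuous. Take $r\in R$ with $r<m$. For $a\in(0,1)$ let $b_a(z):=(1-az)/(z-a)$, and consider the $m\times r$ matrix
\[
G_t:=\begin{bmatrix}0&b_a\\ I_{r-1}&0\\ 0&t\\ 0&0\end{bmatrix},\qquad t>0.
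\]
The density $G_tG_t^*$ belongs to $\Sn(R)$ and tends to $\Phi_0:=\diag(I_r,0)$ as $t\to0$. As in \eqref{eq:WU}, $F(G_tG_t^*)=G_tU$ for some $U$. Hence its first row is $b_a/t$ times its row $r+1$. The latter row is causal, so the first row vanishes at $z=1/a$. This property is preserved by orthogonal matrices acting on the right and by $L^2$ limits of causal functions. So the first row of $F(\Phi_0)$ vanishes at $1/a$. Since $a\in(0,1)$ is arbitrary, that row is zero, which contradicts $(\Phi_0)_{11}=1$.

2) The set contains $\Mn(R)$, so the lower bound follows from Theorem~\ref{thm:main}. For the upper bound we may assume that $m\in R$. Let $\delta_M(\Phi)=2n$, and let $\mathcal H$ be the Hardy space $H^2(\D)$ of complex rows of length $m$. The rows $x\in\mathcal H$ with $x\Phi\in\mathcal H$ form a shift-invariant subspace. By Kronecker's theorem, its codimension is $\delta(\Phi;\D)=n$. By the Beurling--Lax theorem, the closed shift-invariant subspaces of finite codimension are the spaces $\mathcal HB$, with $B$ square, rational, anticausal and unitary on $\T$. The codimension is $\delta_M(B)$, and $B$ is unique up to a constant unitary matrix on the left \cite[Chap.~2]{Peller}. Let $B$ correspond to our subspace, normalized by $B(1)=I$. By uniqueness, $B$ is real.

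We show that $B$ depends continuously on $\Phi$, uniformly on $\T$. Let $\Phi_j\to\Phi$, where all the densities have degree $2n$. We may assume that $B_j$ converges as in Lemma~\ref{lem:limit}(i) and (iii). The limit $B'$ is anticausal, unitary on $\T$ and of degree at most $n$. Since $B_j\Phi_j\to B'\Phi$ in $L^1$, the product $B'\Phi$ is anticausal, that is, $\mathcal HB'\subseteq\mathcal HB$. Comparing codimensions gives $\mathcal HB'=\mathcal HB$ and $\delta_M(B')=n$. By \eqref{eq:lsc}, all the poles of $B_j$ then approach poles of $B'$. So, for large $j$, the $B_j$ are analytic in a fixed disk of radius larger than one. They converge uniformly on a circle inside that disk and surrounding $\T$, and hence on $\T$. Thus $B'(1)=I$ and $B'=B$.

The density $\Psi:=B\Phi B^*$ therefore depends continuously on $\Phi$. It belongs to $\Sn(R)$, because $B\Phi$ is anticausal and so $\delta(\Psi;\D)\le\delta(B^*;\D)=n$. Let $\overline F$ be the factorization of Part III with $z$ and $1/z$ exchanged. Then
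\[
\Phi\mapsto B^*\,\overline F(\Psi)
\]
is a continuous factorization. If $\rk(\Phi)=m$, property (b) gives $\overline F(\Psi)=\overline W_+Q$, where $\overline W_+$ is the conjugate outer factor of $\Psi$ and $Q$ is causal of degree at most $kn$. The identity
\[
B^*\overline W_+=B^*\Psi\,\overline W_+^{-*}=(B\Phi)^*\,\overline W_+^{-*}
\]
shows that $B^*\overline W_+$ is causal, and its degree in $\D$ is at most $\delta(B^*;\D)=n$. So $B^*\overline F(\Psi)$ is causal and has degree at most $(k+1)n$. For rank-deficient $\Phi$, apply this to $\Phi+tI$, let $t\downarrow0$, and use Lemma~\ref{lem:limit}(ii).
\end{proof}

\subsection{A prescribed number of inputs}

For densities of rank one, we can find the least degree for every number of inputs.

\begin{Theorem}\label{thm:inputs}
Let $m\ge2$ and $p\ge1$. The least degree of a continuous factorization on $\Sn(\{1\})$ with $p$ inputs is $n+d$, where
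\[
d:=\max\Big\{n,\ \Big\lceil\frac{m(n+1)}{p}\Big\rceil-1\Big\}.
\]
\end{Theorem}

The case $p=1$ is the format of \cite{BF-param}. There, continuity raises the degree from $n$ to $(m+1)n+m-1$. Unlike the previous lower bounds, this one uses continuity itself rather than essential continuity.

\begin{proof}
\emph{Part I (upper bound).} Put $x:=z^{-1}$ and $e:=d-n$. We first find a $p\times m$ polynomial matrix $P(x)$ of degree at most $e$ such that $Pv\ne0$ for every nonzero polynomial vector $v(x)$ of degree at most $n$. If $p\ge m$, any constant injective matrix will do.

If $p<m$, let $\nu:=(m-p)(n+1)$ and note that $pe\ge\nu$. Let $A$ be the nilpotent Jordan block of size $\nu$. Taking coordinate vectors spaced $n+1$ apart, we get a $\nu\times(m-p)$ matrix $B$ for which $[\,B\ AB\ \cdots\ A^nB\,]$ is nonsingular. Taking coordinate rows spaced $e$ apart, and zero rows if necessary, we get a $p\times\nu$ matrix $C$ for which the rows of $C,CA,\dots,CA^{e-1}$ span $\R^{1\times\nu}$. Hence there is a $p\times p$ polynomial $D(x)=\sum_{i=0}^eD_ix^i$ with $D_e=I$ and $\sum_iD_iCA^i=0$. It follows that
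\[
P(x):=D(x)\,[\,I_p\ \ \ {-C(xI-A)^{-1}B}\,]
\]
is a polynomial of degree $e$. Suppose that $Pv=0$, and let $\sum_{i=0}^nv_ix^i$ be the lower block of $v$. Then $C(xI-A)^{-1}B\sum_iv_ix^i$ is the upper block of $v$. Being a polynomial, it has zero strictly proper part:
\[
C(xI-A)^{-1}\sum_{i=0}^nA^iBv_i=0 .
\]
By the choice of $C$ and $B$, every $v_i$ is zero. So $v=0$, as required.

The outer factor of $\Phi\in\Sn(\{1\})$ has the form $w=v/b$. Here $v$ and the scalar $b$ are polynomials in $x$ of degree at most $n$, and $b$ has no zeros in $|x|\le1$. The scalar density $\tr(P\Phi P^*)=(Pw)^*(Pw)$ is nonzero. Let $\tau$ be its outer factor, and set
\[
F(\Phi):=\Phi P^*/\tau^*=w\,(Pw/\tau)^* .
\]
This is a spectral factor of $\Phi$. It is continuous in $\Phi$ by Lemmas~\ref{lem:outer} and \ref{lem:limit}(iii). By the Fej\'er--Riesz theorem, $\tau=\tau_0/b$ for a polynomial $\tau_0(x)$ of degree at most $d$. So the column $Pw/\tau=Pv/\tau_0$ has McMillan degree at most $d$, and $\delta_M(F(\Phi))\le n+d$.

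\emph{Part II (lower bound).} Let $F$ be a continuous factorization with $p$ inputs and finite degree $N$. Theorem~\ref{thm:main} gives $d':=N-n\ge n$. It remains to show that $q:=p(d'+1)$ is at least $m(n+1)$.

Let $\mathbb S$ be the unit sphere in the space of $m$-vectors of polynomials in $z^{-1}$ of degree at most $n$. This space has dimension $m(n+1)$. For $w\in\mathbb S$ we have
\[
F(ww^*)=w\,u_w,\qquad u_w:=w^*F(ww^*)/(w^*w),\qquad u_wu_w^*=1 .
\]
The map $w\mapsto u_w$ is odd. It is continuous into $L^2$, by bounded convergence along subsequences.

Since $m\ge2$, a dense set of $w\in\mathbb S$ have degree exactly $n$ and do not vanish at any point of $\overline\C\setminus\{0\}$. Take such a $w$ and write $u=u_w$. Let $\mu_0$ and $\mu_\infty$ be the largest pole orders of the entries of $u$ at $0$ and $\infty$, where a zero counts as a pole of negative order. The identity $uu^*=1$ gives $\mu_0+\mu_\infty\ge0$. For a matrix of rank one, the degree at a pole is the largest pole order of its entries. Therefore
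\[
N\ge\delta_M(wu)\ge(n+\mu_0)+\mu_\infty+\delta(u;\C\setminus\{0\})=n+\delta_M(z^{-\mu_\infty}u).
\]
Also $n-N\le-\mu_0\le\mu_\infty\le N$. So $u_w$ belongs to
\[
\mathscr U:=\{z^ju:\ |j|\le N,\ \ u\text{ rational of size }1\times p,\ \ uu^*=1,\ \ \delta_M(u)\le d'\}.
\]
By Lemma~\ref{lem:limit}, $\mathscr U$ is compact in $L^2$. Hence $u_w\in\mathscr U$ for all $w\in\mathbb S$.

Each $u$ in the definition of $\mathscr U$ is a quotient $a/b$ of a row polynomial and a scalar polynomial of degree at most $d'$, with $\|a\|_2=1$, $aa^*=bb^*$ and $b\ne0$ on $\T$. These pairs $(a,b)$ form a semialgebraic set, in which each $a$ is paired with finitely many $b$. This set is therefore a finite union of smooth manifolds of dimension at most $q-1$ \cite[Chap.~2]{BCR}. The Fourier coefficients of $z^ja/b$ are smooth functions on it.

By compactness, some finite list of Fourier coefficients defines a linear map $c$, with values in $\R^M$, that does not vanish on $\mathscr U$. For each $y\in\mathscr U$, the matrices $\Lambda\in\R^{q\times M}$ with $\Lambda c(y)=0$ form a subspace of codimension $q$. The union of these subspaces is thus covered by finitely many smooth images of manifolds of dimension less than $qM$, and it has measure zero. For $\Lambda$ outside this union, $w\mapsto\Lambda c(u_w)$ is an odd continuous map from $\mathbb S$ to $\R^q\setminus\{0\}$. By the Borsuk--Ulam theorem \cite{Matousek}, such a map exists only if $q>\dim\mathbb S=m(n+1)-1$.
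\end{proof}

\section{A numerical example}

Let $m=2$ and $n=1$. Put $g:=1+\frac12z^{-1}$ and $\tilde g:=\frac12+z^{-1}$, and consider
\[
w_t:=\begin{bmatrix}g\\ t\end{bmatrix},\qquad
\tilde w_t:=\begin{bmatrix}\tilde g\\ t\end{bmatrix},\qquad
\Phi_t:=w_tw_t^*,\qquad\tilde\Phi_t:=\tilde w_t\tilde w_t^* .
\]
The two families meet at $\Phi_0=\diag(\frac12z+\frac54+\frac12z^{-1},\,0)$. For $t\ne0$, the factors $w_t$ and $\tilde w_t$ are outer, and both densities have conjugate phase function $z$. By \cite[Theorem 1]{BF-param}, the minimal factors with one input are, up to sign, $w_t$ and $zw_t$ for $\Phi_t$, and $\tilde w_t$ and $z\tilde w_t$ for $\tilde\Phi_t$. At $t=0$ the conjugate phase function jumps to $z(z+2)/(2z+1)$, and there are four minimal factors: $w_0$, $zw_0$, $\tilde w_0$ and $z\tilde w_0$. The two families lead to disjoint pairs among these four, so no choice at $\Phi_0$ suits both.

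For $m=2$ and every $n$, the optimal degree $2n$ is attained on all of $\Sn$ by a square factor in closed form. The formula is modeled on the classical expression for the square root of a $2\times2$ matrix. Let $\Delta:=\det W_-$ if $\rk(\Phi)=2$, and $\Delta:=0$ otherwise. Then $\Delta\Delta^*=\det\Phi$, so $2|\Delta|\le\tr\,\Phi$ on $\T$. The function $\theta:=\tr\,\Phi+\Delta+\Delta^*$ is thus a scalar density. It is nonzero, since its mean is $\|\Phi\|_1+2\Delta(\infty)>0$. Let $\tau$ be its outer factor, and set
\begin{equation}\label{eq:two}
F(\Phi):=(\Phi+\Delta I_2)/\tau .
\end{equation}
The Cayley--Hamilton theorem gives $(\Phi+\Delta I)(\Phi+\Delta^*I)=\theta\Phi$, so $F(\Phi)$ is a spectral factor.

The map $\Phi\mapsto\Delta$ is continuous into $L^1$. At a density of rank two this follows from Lemma~\ref{lem:outer}. At a density of rank one it follows from $|\Delta|=(\det\Phi)^{1/2}\le\frac12\tr\,\Phi$ and dominated convergence. Lemmas~\ref{lem:outer} and \ref{lem:limit}(iii) then show that $\tau$ and $F$ are continuous.

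By Lemma~\ref{lem:limit}(ii), it suffices to bound the degree when $\rk(\Phi)=2$. Since $\Delta$ and $1/\tau$ are analytic in $\E$, we have $\delta(F(\Phi);\E)\le n$. For $\alpha\in\D$, let $n_\alpha:=\delta(W_-;\alpha)$, and let $v_\alpha$ be the order of vanishing of $\tau$ at $\alpha$, negative at a pole. The entries of $\Phi$ and the functions $\Delta$ and $\tau=\theta/\tau^*$ have pole order at most $n_\alpha$ at $\alpha$. So $n_\alpha+v_\alpha\ge0$, and this number bounds the pole orders of the entries of $F(\Phi)$ and of $\det F(\Phi)=\Delta\tau^*/\tau$. As $\tau$ has no poles outside $\D$, we have $\sum_{\alpha\in\D}v_\alpha\le0$. Hence $\delta(F(\Phi);\D)\le n$, and $\delta_M(F(\Phi))\le2n$.

For the two families above, \eqref{eq:two} gives $\Phi_t/\tau_t$ and $\tilde\Phi_t/\tau_t$, where
\[
\tau_t=c_t+\frac{1}{2c_t}\,z^{-1},\qquad c_t=\frac{\sqrt{9+4t^2}+\sqrt{1+4t^2}}{4}.
\]
For $t\ne0$ both factors have degree $2$, with poles at $\infty$ and $-1/(2c_t^2)$. As $t\to0$, the second pole tends to the zero $-1/2$ of $\Phi_0$ and its residue vanishes. Both factors converge to $\diag(1+\frac12z,\,0)$.

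\section{Conclusions}

The minimal factors parametrized in \cite{BF-param} cannot be selected continuously once a deficient rank is allowed. For densities of degree at most $2n$ without poles on the unit circle, and with acausal factors and additional inputs admitted, continuity from $L^1$ to $L^2$ costs exactly $n$ states for each such rank.

Three questions remain open. First, the general construction uses $m^2$ inputs on $\Sn$, and we do not know whether square factors attain the degree $mn$ when $m\ge3$. Second, the extension in Lemma~\ref{lem:ext} is not explicit, and a formula like \eqref{eq:two} for all $m$ would be useful. Third, our lower bounds also apply to continuity in the supremum norm, but we have not proved matching upper bounds in that norm.

\end{document}
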